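# Sharp Minimax Rates for Photon-Limited Spectral Images on Every Dyadic Grid

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to constant factors, the minimax squared Hellinger risk for estimating the voxel probabilities of a spectral image from $n$ photons counted, without blur, on a dyadic $N\times N\times M$ grid. The image belongs to the class of Krishnamurthy, Raginsky, and Willett: two surfaces that are Hölder-$\alpha$ in space and Besov-$\beta$ in wavelength meet along a Hölder-$\gamma$ boundary, where $\alpha,\gamma\in(0,1]$ and $\beta>0$. The constants do not depend on $n$, $N\ge2$, $M$, or the lower bound $b\in[0,1/2]$ on the intensity. On fine grids with fixed $b>0$ the rate is $n^{-2\alpha\beta/(2\alpha\beta+2\beta+\alpha)}+n^{-\gamma/(\gamma+1)}$. This removes the logarithms from their upper bound and improves its exponent for every $\gamma<1$. Large pixels, few bands, and dark backgrounds each lead to different exponents. One estimator attains all these rates without knowing the class, although we have no efficient algorithm for it. For fixed $b>0$, a second estimator, which needs only upper bounds on $\beta$ and on the intensity, achieves the fine-grid bound on every such grid in time nearly linear in the number of voxels.

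**Key words.** spectral imaging, photon-limited imaging, minimax risk, Hellinger distance, mixed pixels, model selection

**AMS subject classifications.** 62G07, 62C20, 68U10, 41A46

## 1. Spectral intensity estimation on a finite detector

A spectral imager sorts photons by position and by wavelength. Instruments divide their detector elements between these tasks in very different ways. A multispectral camera has many pixels and few bands, while an integral-field spectrograph may record thousands of bands behind each of a few large pixels. Scenes also differ: some have a substantial background, and others are dark over much of the field. A theory of photon-limited imaging should explain how the attainable accuracy depends on these features.

Krishnamurthy, Raginsky, and Willett [16] introduced a piecewise smooth model in which all bands share one spatial boundary. Its parameters are the spatial smoothness $\alpha$, the spectral smoothness $\beta$, and the boundary smoothness $\gamma$. Suppose that the intensity is bounded away from zero and that the grid is sufficiently fine. Their main theorem then bounds the risk of a penalized likelihood estimator by a multiple of

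$$
\Big(\frac{n}{\log M\,\log n}\Big)^{-\frac{2\beta\nu}{2\beta(\nu+2-\gamma)+\nu}},\qquad \nu=\min(\alpha,\gamma).\tag{1.1}
$$

Their lower bound, proved for the unbinned problem, has order

$$
n^{-\frac{2\alpha\beta}{2\alpha\beta+2\beta+\alpha}}+n^{-\frac{2\gamma}{2\gamma+1}}.\tag{1.2}
$$

These bounds differ by logarithms when $\gamma=1$ and by a power of $n$ when $\gamma<1$.

We make two contributions. (a) We find the minimax risk of this problem on every dyadic grid and at every background level $b\in[0,1/2]$, and we attain it adaptively. On fine grids with a fixed positive background, its order is

$$
n^{-\frac{2\alpha\beta}{2\alpha\beta+2\beta+\alpha}}+n^{-\frac{\gamma}{\gamma+1}}.\tag{1.3}
$$

(b) For a fixed positive background, we give a fast estimator whose risk is at most a multiple of (1.3) on every dyadic grid. For example, when $\alpha=\beta=1$ and $\gamma=1/2$, the exponents in (1.1) and (1.2) are $2/9$ and $2/5$, and the correct exponent is $1/3$.

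Away from this setting, three further effects appear. First, a large pixel averages spectra whose lines lie at different wavelengths. When $\beta>1/2$, this lowers the effective spectral smoothness to

$$
\beta_*=\frac{\beta(2+\alpha)}{1+\alpha+2\beta},\tag{1.4}
$$

which stays below $1+\alpha/2$ however large $\beta$ is. Second, a rough boundary that the pixels do not resolve leaves an unknown monotone profile in each column. Third, a dark background makes faint variations of the surfaces more costly in Hellinger distance.

Sections 1.1 and 1.2 give the observation model and discuss earlier work. Section 2 constructs the adaptive estimator, and section 3 states matching upper and lower bounds. Section 4 presents the fast estimator, and section 5 discusses what remains open. The proofs are in the appendices.

### 1.1. Problem formulation

Let $f(x,\lambda)$ be a probability density on $[0,1]^2\times[0,1]$, where $x=(x_1,x_2)$ is position and $\lambda$ is wavelength. Let $N\ge2$ and $M\ge1$ be powers of two. The detector has $N^2$ equal square pixels and $M$ equal bands. With $\boldsymbol f$ the vector of integrals of $f$ over the voxels, we observe

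$$
\boldsymbol y\sim\mathrm{Multinomial}(\boldsymbol f;n).
$$

We identify $\boldsymbol f$ with the function $\bar f$ obtained by averaging $f$ over each voxel. The risk of an estimator $\hat f$, which is a density constant on voxels, is

$$
R(f,\hat f)=\mathbb E\,\mathcal H^2(\bar f,\hat f),\qquad \mathcal H^2(g,g')=\int\big(\sqrt g-\sqrt{g'}\big)^2 .
$$

This is the experiment and the loss of [16, Theorem 3.1].

Unless stated otherwise, the constants implied by $\preceq$, $\succeq$, $\asymp$, and $O(\cdot)$ depend only on $\alpha,\beta,\gamma$ and the radius $L$ of the class. We write $\log_+y=\log\max(1,y)$, and $\mathcal D_j$ denotes the dyadic squares of side $2^{-j}$.

### 1.2. Background review

Penalized likelihood over recursive dyadic partitions (RDPs) was developed for count data by Kolaczyk and Nowak [13] and Willett and Nowak [20]. The work [16] extends it to spectral images and is the closest predecessor of ours. Donoho [9] obtained adaptation to anisotropy by letting a partition choose the direction of each split.

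Akakpo [1] proved rates without logarithmic loss for anisotropic Besov classes with a common integrability index, strictly inside the range of embedding into $L_2$. Goldenshluger and Lepski [10] allow direction-dependent indices that are at least one. Xu, Ghosh, and Tan [21] analyze optimal trees on piecewise anisotropic Besov classes. The class studied here combines a supremum over space, a critical spectral index that may be below one, and a curved discontinuity. The results just cited do not give its binned Hellinger risk.

Each exponent in (1.3) is familiar on its own. The first appears in [16]. The second is the boundary-fragment exponent of Korostelev and Tsybakov [15]; see [12] for recent work on boundary recovery. Birgé [4] showed that Hellinger rates deteriorate when a density may vanish, and Patschkowski and Rohde [17] study adaptation to low density. Characterizing a risk by balancing entropy against sample size is also classical [22]. The work here lies in finding the right complexity uniformly in $N$, $M$, and the background.

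Our constructions draw on linear spectral mixing [11], the coding of successive increments [14], level-dependent coefficient selection [6], and the adaptive partitions of Birman and Solomjak [7]. Model selection is carried out with a theorem of Birgé [5].

## 2. Multiscale estimation with mixed pixels

A pixel crossed by the boundary contains a mixture of two surfaces. Fitting a new spectrum in each such pixel would waste photons, because nearby pixels differ mainly in one mixing fraction. We therefore describe the two surfaces once and use a separate partition for that fraction.

### 2.1. RDP models

Fix an integer $r\ge1$. Let $V_l$ consist of the band averages of functions that are polynomials of degree less than $r$ on each dyadic interval of length $2^{-l}$. Orthogonalizing $V_0\subset V_1\subset\cdots\subset V_{\log_2M}$ interval by interval gives a discrete version $\psi_1,\dots,\psi_M$ of Alpert's orthonormal basis [2].

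Each $\psi_\mu$ is supported on a dyadic interval $T_\mu$, and each interval occurs at most $2r$ times. Apart from the basis of $V_0$, the $\psi_\mu$ are orthogonal to polynomials of degree less than $r$. With constants depending on $r$,

$$
|T_\mu|\asymp\mu^{-1},\qquad \|\psi_\mu\|_\infty\preceq\mu^{1/2},\qquad \|\psi_\mu\|_1\preceq\mu^{-1/2}.\tag{2.1}
$$

The middle bound holds because the maximum and the root mean square of a polynomial of bounded degree on equispaced points are comparable.

For $z\in\mathbb Z^M$ and an integer $k\ge1$, define the codelength

$$
\ell_k(z)=7k+2\sum_{\mu:\,z_\mu\ne0}\big(\log|z_\mu|+\log_+(\mu/k)\big).
$$

It satisfies the Kraft inequality, since

$$
\sum_z e^{-\ell_k(z)}=e^{-7k}\prod_\mu\Big(1+\frac{\pi^2}{3}\min(1,k/\mu)^2\Big)\le1 .
$$

A *layer* has integer parameters $r,k\ge1$, $\iota\ge0$, and $0\le j\le\log_2N$, and is a function

$$
2^{-\iota}\sum_{Q\in\mathcal D_j}1_Q(x)\sum_\mu z_{Q,\mu}\psi_\mu(\lambda),\qquad z_Q\in\mathbb Z^M .
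$$

Its length is $\sum_Q\ell_k(z_Q)$ plus a header of length $1+2\log[(r+2)(k+2)(\iota+2)(j+2)]$. A *coded surface* $g$ is the sum of a nonempty finite list of layers, and $\ell(g)$ is the sum of their lengths. Summing over all such lists gives $\sum e^{-\ell(g)}\le\sum_{i\ge1}e^{-i}<1$.

An RDP $\mathcal P$ is obtained from $[0,1]^2$ by repeatedly halving a rectangle in either direction, without cutting a pixel. At most $8^{i-1}$ RDPs have $i$ cells. Two coded surfaces and an RDP define the model

$$
\Gamma=\Big\{\big(ag_1+(1-a)g_2\big)_+:\ a:[0,1]^2\to[0,1]\text{ is constant on the cells of }\mathcal P\Big\},
$$

with weight $\Delta_\Gamma=\ell(g_1)+\ell(g_2)+3|\mathcal P|$ and size $D_\Gamma=|\mathcal P|$. We add the *saturated model* of all nonnegative functions constant on voxels, with weight $1$ and size $N^2M$. Altogether, $\sum_\Gamma e^{-\Delta_\Gamma}\le1$.

### 2.2. Selection rule

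A subset of a Euclidean space has *metric dimension at most $D$* if, for every $\eta>0$, it has an $\eta$-net with at most $e^{Dy^2}$ points in each ball of radius $y\eta$, for all $y\ge2$.

We use the following theorem of Birgé [5]. Suppose that independent Poisson counts have mean vector $\pi$. Let countably many sets $S_i$ have metric dimensions at most $D_i\ge1/2$ and weights with $\sum_i e^{-\Delta_i}\le1$. Then an estimator built from pairwise tests satisfies

$$
\mathbb E\|\sqrt\pi-\sqrt{\hat\pi}\|^2\le C\inf_i\big\{\operatorname{dist}^2(\sqrt\pi,S_i)+D_i+\Delta_i\big\},
$$

where $C$ is universal.

To define our estimator $\hat f$, draw $n'\sim\mathrm{Poisson}(n/2)$ and retain a random subset of $n'$ photons. Apply Birgé's estimator to the square roots of our models, scaled to exposure $n/2$, and normalize the output. If $n'>n$ or the output is zero, return the uniform density. This randomized procedure depends only on $n$, $N$, and $M$.

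## 3. Error analysis

### 3.1. The Hölder–Besov function class

Let $\alpha,\gamma\in(0,1]$, $\beta>0$, $L\ge2$, and $b\in[0,1/2]$. Put $1/p=\beta+1/2$ and $r_0=\lfloor\beta\rfloor+1$. With $\omega_{r_0}(v,t)_p$ the $L_p$ modulus of smoothness of order $r_0$, the seminorm of $B^\beta_p(L_p[0,1])$ is given by

$$
|v|_B^p=\int_0^1\big(t^{-\beta}\omega_{r_0}(v,t)_p\big)^p\,\frac{dt}{t}.
$$

The class $\mathcal F$ consists of the densities $f\ge b$ of the form

$$
f=f_11_{\Omega_1}+f_21_{\Omega_2},\qquad \Omega_1=\{x\in[0,1]^2:x_2\le H(x_1)\},\quad \Omega_2=[0,1]^2\setminus\Omega_1,
$$

where $|H(x_1)-H(x_1')|\le L|x_1-x_1'|^\gamma$ and, for $i=1,2$ and all $x,x',\lambda$,

$$
|f_i(x,\lambda)|\le L,\qquad |f_i(x,\lambda)-f_i(x',\lambda)|\le L|x-x'|^\alpha,\qquad |f_i(x,\cdot)|_B\le L .
$$

For suitable $L$ and $b>0$, this contains the class of [16]. Boundedness of the surfaces is no additional restriction. A surface that agrees with the bounded function $f$ at one location is bounded by Hölder continuity, and a surface that is nowhere visible can be replaced by the other.

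### 3.2. Upper bounds on the risk function

For a Hellinger accuracy $\epsilon\in(0,1]$, define the corresponding amplitude

$$
u=\epsilon\max(\epsilon,\sqrt b),\qquad\text{so that}\qquad \frac{u^2}{\max(u,b)}=\epsilon^2 .\tag{3.1}
$$

Put $\zeta=(2\beta-1)/(\beta(2+\alpha))$ and

$$
\Xi=\begin{cases}\max(1,N^{-\alpha}/u)^{\zeta},&\beta>1/2,\\[2pt] 1+\log_+\min\big(N^{-\alpha}/u,\ b/u,\ Mu^{1/\beta}\big),&\beta\le1/2.\end{cases}
$$

The effective dimensions of the surfaces and of the edge are

$$
\begin{aligned}
D_S(\epsilon)&=\min\big(N,u^{-1/\alpha}\big)^2\,\min\big(M,u^{-1/\beta}\,\Xi\big),\\
D_E(\epsilon)&=\min\big(\epsilon^{-2/\gamma},\ N^{1-\gamma/2}/\epsilon,\ N^{2-\gamma}\big).
\end{aligned}
$$

Both functions are continuous and nonincreasing, and both equal one at $\epsilon=1$. Hence there is a unique $\epsilon_n\in[n^{-1/2},1]$ with

$$
n\epsilon_n^2=\max\{D_S(\epsilon_n),D_E(\epsilon_n)\}.\tag{3.2}
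$$

**Theorem 3.1.** *Let $\alpha,\gamma\in(0,1]$, $\beta>0$, and $L\ge2$. There is $C=C(\alpha,\beta,\gamma,L)$ such that, for all $n\ge1$, all powers of two $N\ge2$ and $M\ge1$, and all $b\in[0,1/2]$, the estimator of section 2 satisfies*

$$
\sup_{f\in\mathcal F}R(f,\hat f)\le C\epsilon_n^2 .
$$

Appendix A contains the proof.

To make the rate explicit, write $\epsilon_n^2=\max(S,E)$, where $S$ and $E$ are the values of $\epsilon^2$ solving $n\epsilon^2=D_S(\epsilon)$ and $n\epsilon^2=D_E(\epsilon)$. For all parameters,

$$
E=\min\Big\{n^{-\gamma/(\gamma+1)},\ \big(N^{2-\gamma}/n^2\big)^{1/3},\ N^{2-\gamma}/n\Big\}.\tag{3.3}
$$

Let $d=2/\alpha+1/\beta$. On fine grids, for which $N,M\ge n$ is sufficient,

$$
S=\min\Big\{n^{-1/(1+d)},\ \big(nb^{d/2}\big)^{-2/(2+d)}\Big\}.\tag{3.4}
$$

Thus the background starts to affect the rate at $b\asymp n^{-1/(1+d)}$, and fixed $b>0$ gives (1.3). The reciprocal of the exponent in (1.1) is $1+(2-\gamma)/\nu+1/(2\beta)$. For $\gamma<1$ this exceeds both $1+d/2$ and $1+1/\gamma$, so the improvement is polynomial.

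For $\beta>1/2$ we have $1/\beta_*=1/\beta+\zeta$, and on every grid

$$
D_S=\min\big(u^{-d},\ Mu^{-2/\alpha},\ N^{2-\alpha\zeta}u^{-1/\beta_*},\ N^2M\big).
$$

Consequently $S$ has the order of the smallest entry in the relevant column below. In the middle column the constants also depend on $b$.

| Regime | Fixed $b>0$ | $b=0$ |
|---|---|---|
| Fine grid | $n^{-2/(2+d)}$ | $n^{-1/(1+d)}$ |
| Few bands | $(M/n)^{\alpha/(\alpha+1)}$ | $(M/n)^{\alpha/(\alpha+2)}$ |
| Large pixels | $(N^{2-\alpha\zeta}/n)^{2\beta_*/(2\beta_*+1)}$ | $(N^{2-\alpha\zeta}/n)^{\beta_*/(\beta_*+1)}$ |
| Few bands and large pixels | $N^2M/n$ | $N^2M/n$ |

### 3.3. Lower bounds on the risk function

The next theorem concerns the binned problem itself.

**Theorem 3.2.** *Under the assumptions of Theorem 3.1, there is $c=c(\alpha,\beta,\gamma)>0$ such that, for all the same $n,N,M,b$,*

$$
\inf_{\hat f}\sup_{f\in\mathcal F}R(f,\hat f)\ge c\,\epsilon_n^2 ,
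$$

*where the infimum is over all estimators, including randomized ones.*

Appendix B contains the proof. Two consequences of the matching bounds illustrate the role of the grid.

First, fix $N$ and $b>0$, and let $M\ge n$. The minimax risk has order $(\log n/n)^{2\beta/(2\beta+1)}$ when $\beta\le1/2$, and order $n^{-2\beta_*/(2\beta_*+1)}$ when $\beta>1/2$. The transition occurs at $p=1$, below which the Besov ball is no longer convex and is not preserved by averaging over a pixel.

Second, take $\alpha=\beta=1$, $\gamma=1/2$, fixed $b>0$, and $M\ge n$. For $n^{8/15}\le N\le n^{2/3}$, the minimax risk has order $N^{1/2}n^{-2/3}$, the middle term of (3.3). These grids satisfy the conditions of [16, Theorem 3.1] for large $n$. Unresolved boundaries therefore matter even within the scope of that theorem.

## 4. Computational complexity

The estimator of section 2 searches jointly over two surfaces and a partition, and we do not know how to do this efficiently. We now give a fast estimator for the bound (1.3). It fits a separate RDP in each spatial wavelet subband, an arrangement also used for orthogonal bandlets [18].

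Fix $r$, and let $B_l=\{\mu:|T_\mu|=2^{-l}\}$. For $0\le j<\log_2N$, consider the three $\pm1$-valued functions $h$ that repeat one of the three Haar sign patterns on every square of $\mathcal D_j$. Include also $h=1$, with $j=0$. The spaces

$$
\mathcal W_{h,l}=\operatorname{span}\{1_Qh\psi_\mu:\ Q\in\mathcal D_j,\ \mu\in B_l\}
$$

form an orthogonal decomposition of the functions constant on voxels.

A model in $\mathcal W_{h,l}$ consists of an RDP $\mathcal P$ whose cells are unions of squares of $\mathcal D_j$, together with a set $S_R\subset B_l$ for each cell $R$. Its elements are

$$
g=\sum_{R\in\mathcal P}\sum_{\mu\in S_R}c_{R,\mu}1_Rh\psi_\mu,\qquad |c_{R,\mu}|\le L\|\psi_\mu\|_1 .
$$

Its weight is

$$
\Delta=1+j+l+\sum_{R\in\mathcal P}\big(4+w_l(|S_R|)\big),\qquad w_l(y)=y\log(e^2|B_l|/y),\quad w_l(0)=0 .
$$

We also include the model $\{0\}$, with weight zero.

Let $Y_1,\dots,Y_n$ be the voxels of the photons. In each $\mathcal W_{h,l}$, minimize

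$$
\|g\|_2^2-\frac2n\sum_{i=1}^ng(Y_i)+\frac{C_0\Delta}{n}\tag{4.1}
$$

over models and their elements. Add the minimizers, take the positive part, and normalize, using the uniform density if the positive part is zero. Call the result $\tilde f$.

**Theorem 4.1.** *Fix $r\ge1$ and $L\ge2$, and let $C_0=C_0(r,L)$ be sufficiently large. For $\alpha,\gamma\in(0,1]$, $0<\beta<r$, $b\in(0,1/2]$, $n\ge1$, and all powers of two $N\ge2$ and $M\ge1$,*

$$
\sup_{f\in\mathcal F}R(f,\tilde f)\le\frac{C(\alpha,\beta,\gamma,L,r)}{b}\Big(n^{-2/(2+d)}+n^{-\gamma/(\gamma+1)}\Big).
$$

*The estimator can be computed from $\boldsymbol y$ in $O(N^2M\log(2M))$ arithmetic operations, with a constant depending on $r$.*

The risk bound is proved in Appendix C. For the operation count, note that a subband at level $j$ has fewer than $4^{j+1}$ dyadic rectangles. Their empirical coefficients are obtained by addition from the Haar and spectral transforms. On each rectangle, one clips the coefficients, sorts their contributions to (4.1), and chooses how many to keep. This takes $O(M\log(2M))$ operations over all $l$. A bottom-up pass then compares each rectangle with its two possible splits.

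## 5. Discussion

Theorems 3.1 and 3.2 give the order of the minimax risk for the denoising problem of [16], without its conditions on grid size or its positive lower bound on the intensity. Theorem 4.1 improves (1.1) while retaining adaptation to smoothness and nearly linear computation.

It remains open whether a polynomial-time estimator attains (3.2) in every regime. We have also not treated $\alpha>1$, $\gamma>1$, or blurred observations. Finally, the loss concerns voxel probabilities, so a small risk on a coarse grid says nothing about detail within a voxel.

## Appendix A. Proof of Theorem 3.1

### A.1. An oracle inequality

Consider one cell $R$ of a model $\Gamma$. Every coordinate of the curve $a\mapsto1_R\sqrt{(ag_1+(1-a)g_2)_+}$ is monotone. Hence the squared distances between successive points of the curve sum to at most the squared distance between the first and last. A $\delta$-separated subset of the curve therefore has at most $1+4y$ points in a ball of radius $\delta\sqrt y$. For a maximal such subset $\mathcal N_R$ and any center $t_R$,

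$$
\sum_{s\in\mathcal N_R}e^{-\|s-t_R\|^2/\delta^2}\le\int_0^\infty(1+4y)e^{-y}\,dy=5 .
$$

Take $\delta=\eta/\sqrt{D_\Gamma}$. The product of the sets $\mathcal N_R$ is an $\eta$-net of $\sqrt\Gamma$. By the last display, a ball of radius $y\eta$ contains at most $e^{D_\Gamma y^2}5^{D_\Gamma}$ of its points. Thus $\sqrt\Gamma$ has metric dimension at most $2D_\Gamma$. The same argument covers the saturated model, which is a product of half-lines.

Metric dimension is invariant under scaling. Normalizing a vector at most doubles its distance to a unit vector, and $\mathbb P(n'>n)\le(e/4)^{n/2}$. Birgé's theorem therefore gives

$$
R(f,\hat f)\preceq\inf_\Gamma\Big\{\inf_{g\in\Gamma}\mathcal H^2(\bar f,g)+\frac{D_\Gamma+\Delta_\Gamma}{n}\Big\}.\tag{A.1}
$$

It remains to find, for each $\epsilon\in(0,1]$, a model with squared approximation error $O(\epsilon^2)$ and with $D_\Gamma+\Delta_\Gamma\preceq D_S(\epsilon)+D_E(\epsilon)$.

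### A.2. Spectra and their spatial averages

The next three lemmas hold for any fixed integer $r>\beta$, with constants depending also on $r$. For Theorem 3.1 we take $r=r_0$. Write $\theta_i(x)=(\langle f_i(x,\cdot),\psi_\mu\rangle)_{\mu\le M}$, and note that $\beta p=1-p/2$.

**Lemma A.1.** *Uniformly in $x,x'$ and $M$,*

$$
\|\theta_i(x)\|_p\preceq1,\qquad |\theta_{i,\mu}(x)|\preceq\mu^{-1/2},\qquad |\theta_{i,\mu}(x)-\theta_{i,\mu}(x')|\preceq\mu^{-1/2}|x-x'|^\alpha .
$$

*Proof.* The last two bounds follow from (2.1). The first is the usual Besov coefficient estimate, which we check for this basis. Let $v=f_i(x,\cdot)$, and let $e(T)$ be the error of best $L_p(T)$ approximation of $v$ by polynomials of degree less than $r_0$. Whitney's inequality, valid for $0<p<\infty$ [8, Chapter 12], gives

$$
\sum_{|T|=2^{-l}}e(T)^p\preceq\omega_{r_0}(v,2^{-l})_p^p .
$$

Hence $\sum_T|T|^{-\beta p}e(T)^p\preceq1$, where the sum is over all dyadic intervals.

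The coefficients in $V_0$ are bounded. For the others, if $p\ge1$, orthogonality to polynomials and (2.1) give $|\langle v,\psi_\mu\rangle|\preceq|T_\mu|^{-\beta}e(T_\mu)$, which suffices. If $p<1$, telescope the best approximants over the dyadic subintervals of $T_\mu$. Equivalence of polynomial norms gives

$$
|\langle v,\psi_\mu\rangle|\preceq|T_\mu|^{-1/2}\sum_{T\subset T_\mu}|T|^{1-1/p}e(T).
$$

Raise this to the power $p$, use subadditivity, and sum over $\mu$. Since $\sum_{\mu:T_\mu\supset T}|T_\mu|^{-p/2}\preceq|T|^{-p/2}$, the factor multiplying $e(T)^p$ is $O(|T|^{-\beta p})$. ∎

For $Q\in\mathcal D_j$ with center $x_Q$, and a function $h$ with $|h|\le1$, define the residual

$$
\theta'_Q=\frac1{|Q|}\sum_{i=1}^2\int_{Q\cap\Omega_i}h(x)\big(\theta_i(x)-\theta_i(x_Q)\big)\,dx .\tag{A.2}
$$

Put $U_j=C_12^{-j\alpha}$, where $C_1\ge2$ is a sufficiently large constant. The following lemma is the source of (1.4).

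**Lemma A.2.** *We have $|\theta'_{Q,\mu}|\le U_j\mu^{-1/2}$. If $p\ge1$, then $\|\theta'_Q\|_p\preceq1$. If $p<1$ and $q=(2+\alpha p)/(2+\alpha)$, then $q-p=\beta p\zeta$, and $\theta=\theta'_Q$ satisfies, with $U=U_j$,*

$$
\sum_\mu\mu^{(q-p)/2}|\theta_\mu|^q\preceq U^{q-p}.\tag{A.3}
$$

*Proof.* The first two claims follow from Lemma A.1 and convexity. For the third we use an inequality of Gagliardo–Nirenberg type. Let $g$ be a function on the unit square whose supremum norm $s$ and Hölder-$\alpha$ constant are $O(1)$. Near a maximum point, $|g|\ge s/2$ on a set of area $\succeq s^{2/\alpha}$. Thus $\int|g|^p\succeq s^{p+2/\alpha}$, and

$$
\int|g|\le s^{1-p}\int|g|^p\preceq\Big(\int|g|^p\Big)^{1/q}.
$$

Apply this to $\mu^{1/2}(\theta_{i,\mu}(x)-\theta_{i,\mu}(x_Q))/U_j$, with $Q$ rescaled to the unit square. We obtain

$$
\mu^{(q-p)/2}|\theta'_{Q,\mu}|^q\preceq\frac{U_j^{q-p}}{|Q|}\sum_i\int_Q|\theta_{i,\mu}(x)-\theta_{i,\mu}(x_Q)|^p\,dx .
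$$

Sum over $\mu$ and use Lemma A.1. ∎

**Lemma A.3.** *Let $0<\eta\le\min(1,U)$, and let $\theta\in\mathbb R^M$ satisfy $|\theta_\mu|\le U\mu^{-1/2}$. Given $k$, let $\delta$ be the power of two in $(\eta/(2\sqrt k),\eta/\sqrt k]$. Obtain $z$ by rounding $\theta/\delta$ toward zero. Then $z_\mu=0$ for $\mu>4k(U/\eta)^2$. In each case below, $\|\theta-\delta z\|_2\preceq\eta$ and $z$ has $O(k)$ nonzero entries.*

*(a) If $k=M$, then $\ell_k(z)\preceq k(1+\log(U/\eta))$.*

*(b) If $\|\theta\|_p\preceq1$ and $k=\lceil\eta^{-1/\beta}\rceil$, then*

$$
\ell_k(z)\preceq k\big(1+\log_+\min(U/\eta,M/k)\big).
$$

*If also $p\ge1$ and $\Lambda\ge1$, deleting the entries with $\mu>k\Lambda^2$ allows $\Lambda$ to be included in this minimum. The deletion changes $\delta\sum_\mu z_\mu\psi_\mu$ by $O(\eta/\Lambda)$ in $L_1$.*

*(c) If $p<1$, (A.3) holds, and $k=\lceil\eta^{-1/\beta}(U/\eta)^\zeta\rceil$, then $\ell_k(z)\preceq k$.*

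*Proof.* We have $|z_\mu|\le2(U/\eta)\sqrt{k/\mu}$ and $\sum_{\mu\le k}\log(k/\mu)\le k$. These give the support claim and (a).

Put $q'=p$ in (b) and $q'=q$ in (c), and let $y_\mu=(\mu/k)^{(q'-p)/2}|\theta_\mu/\delta|^{q'}$. Then

$$
\sum_\mu y_\mu\preceq k^{p/2}\eta^{-p}(U/\eta)^{q'-p}\le k^{p/2+\beta p}=k .
$$

For $\mu>k$ we have $\min(1,|\theta_\mu/\delta|^2)\le y_\mu$. Hence there are $O(k)$ nonzero entries, and the squared error is $O(k\delta^2)$. Whenever $z_\mu\ne0$,

$$
q'\log|z_\mu|+\tfrac12(q'-p)\log(\mu/k)\le\log y_\mu\le y_\mu .
$$

Summing over the nonzero entries gives $\sum\log|z_\mu|\preceq k$. In (c) it also gives $\sum\log_+(\mu/k)\preceq k$. In (b), bound each of the latter terms using $\mu\le\min(M,4k(U/\eta)^2)$.

Finally, if $p\ge1$, then $\|z\|_1\le\sum_\mu|z_\mu|^p\preceq k$. By (2.1), the deleted part has $L_1$ norm $\preceq\delta k(k\Lambda^2)^{-1/2}\le\eta/\Lambda$. ∎

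### A.3. Partitions along the boundary

**Lemma A.4.** *(a) For $0\le I\le\log_2N$, there is an RDP with $O(2^I)$ cells, each a union of squares of $\mathcal D_I$, such that the cells meeting the graph of $H$ have width $2^{-I}$ and height $\asymp2^{-\gamma I}$.*

*(b) Let a monotone sequence with range $O(1)$ be indexed by the squares of one such column. For any $K\ge1$, the column can be split dyadically into $O(K)$ pieces so that the length-weighted mean of the squared oscillations on the pieces is $O(K^{-2})$.*

*Proof.* (a) The graph meets $O(2^i)$ dyadic rectangles of size $2^{-i}\times2^{-\lfloor\gamma i\rfloor}$. For $i=0,\dots,I-1$, divide these into rectangles of the next size.

(b) Following [7], split a piece of relative length $2^{-i}$ whenever $2^{-i}\operatorname{osc}^2>K^{-3}$. A single square is never split. Oscillations on disjoint pieces sum to $O(1)$, so there are $O(\min(2^i,K^{3/2}2^{-i/2}))$ splits at depth $i$. The total is $O(K)$, and each final piece contributes at most $K^{-3}$. ∎

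### A.4. Construction of the model

Fix $\epsilon$. Call the grid *coarse* if $N\le u^{-1/\alpha}$ and *fine* otherwise. On a fine grid, $\Xi=1$. Put $K_u=\min(M,u^{-1/\beta}\Xi)$. If the grid is coarse and $K_u=M$, the saturated model suffices. We exclude that case from now on, so that

$$
D_S\ge\min(u^{-2/\alpha},u^{-1/\beta})\succeq\log^2(e/u).\tag{A.4}
$$

*Surfaces.* On a coarse grid let $2^J=N$. On a fine grid let $2^J$ be the smallest power of two that is at least $u^{-1/\alpha}$. For $j\le J$ and $Q\in\mathcal D_j$, consider the increment from the value of $\theta_i$ at the center of the parent of $Q$ to $\theta_i(x_Q)$. At the root use $\theta_i(x_Q)$ itself.

Code each increment by Lemma A.3 with $U=U_j$ and $\eta=\eta_j=u/(1+J-j)^2$. Use part (a) if $K_u=M$ and part (b) otherwise. In part (b), when $p\ge1$, make the deletion with $\Lambda=\max(1,b/u)$. By (3.1), $u/\Lambda=\epsilon^2$. Since

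$$
U_j/\eta_j\preceq\max(1,N^{-\alpha}/u)\,2^{\alpha(J-j)}(1+J-j)^2 ,
$$

each increment has length $O((1+J-j)^{1+2/\beta}K_u)$. Summing over the $4^j$ squares of each level gives $O(4^JK_u)=O(D_S)$.

On a coarse grid, also code the residual (A.2) of every pixel, with $h=1$ and $\eta=u$. Use Lemma A.3(b) with the same deletion when $p\ge1$, and Lemma A.3(c) when $p<1$. Lemma A.2 supplies the hypotheses, and the total length is $O(N^2K_u)=O(D_S)$. Add this layer to both surfaces.

We have obtained coded surfaces $g_1,g_2$. They have $O(\log(e/u))$ layers, each with a header of length $O(\log(e/u))$. By (A.4), $\ell(g_1)+\ell(g_2)\preceq D_S$.

Call two spectra *close* if their difference is $e'+e''$ with $\|e'\|_2\preceq u$ and $\|e''\|_1\preceq\epsilon^2$. If $v\ge b$ and $g$ are close, then the inequality $(\sqrt v-\sqrt{g_+})^2\le\min(|v-g|,|v-g|^2/b)$ yields

$$
\int_0^1(\sqrt v-\sqrt{g_+})^2\,d\lambda\preceq\min(u,u^2/b)+\epsilon^2\preceq\epsilon^2 .\tag{A.5}
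$$

When $b=0$, the terms with denominator $b$ are omitted.

Let $a(P)=|P\cap\Omega_1|/|P|$ for each pixel $P$. On every pixel, $\bar f$ is close to $ag_1+(1-a)g_2$. Indeed, the increments telescope and $\sum_j\eta_j\preceq u$. On a coarse grid the remaining residual has been coded. On a fine grid, each $f_i$ varies by $O(u)$ over a square of $\mathcal D_J$.

On a coarse grid, take the partition into pixels. It has $N^2\le D_S$ cells, and (A.5) completes the construction.

*Mixing fractions on a fine grid.* Define the bounded increasing function

$$
\tau(a)=\sqrt a-\sqrt{1-a}+1_{\{a>0\}}+1_{\{a=1\}} .
$$

We claim that on each pixel, for every $\tilde a\in[0,1]$,

$$
\int_0^1\Big(\sqrt{\bar f}-\sqrt{(\tilde ag_1+(1-\tilde a)g_2)_+}\Big)^2d\lambda\preceq\epsilon^2+(\tau(a)-\tau(\tilde a))^2 .\tag{A.6}
$$

The case $\tilde a=a$ has been proved. If $|\tau(a)-\tau(\tilde a)|\ge1$, the claim holds because all the spectra have $L_1$ norm $O(1)$.

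In the remaining case $a,\tilde a\in(0,1)$. Let $v_i$ be the band-averaged mean spectrum of $f$ over $P\cap\Omega_i$. Then $b\le v_i\le L$, the spectrum $v_i$ is close to $g_i$, and $\bar f=av_1+(1-a)v_2$. The triangle inequality in $\mathbb R^2$ gives

$$
\Big|\sqrt{av_1+(1-a)v_2}-\sqrt{\tilde av_1+(1-\tilde a)v_2}\Big|\le\sqrt L\,|\tau(a)-\tau(\tilde a)| .
$$

Applying (A.5) to $\tilde av_1+(1-\tilde a)v_2$ proves (A.6).

On each cell of an RDP, let $\tilde a$ be the value of $a$ at one of its pixels. We need $\|\tau(a)-\tau(\tilde a)\|_2^2\preceq\epsilon^2$ with $O(D_E)$ cells.

If $N\ge\epsilon^{-2/\gamma}$, then $D_E=\epsilon^{-2/\gamma}$. Apply Lemma A.4(a) with $2^I\asymp\epsilon^{-2/\gamma}$. Outside a set of area $O(\epsilon^2)$, we have $\tilde a=a$.

Otherwise $D_E=\min(N^{1-\gamma/2}/\epsilon,N^{2-\gamma})$. Apply Lemma A.4(a) with $2^I=N$. This leaves $O(N)$ columns of total area $O(N^{-\gamma})$, and $\tau(a)$ is monotone along each. Splitting them into pixels gives zero error with $O(N^{2-\gamma})$ cells. Alternatively, Lemma A.4(b) with $K=N^{-\gamma/2}/\epsilon$ gives squared error $O(\epsilon^2)$ with $O(N^{1-\gamma/2}/\epsilon)$ cells. Use the smaller partition.

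In all cases the required model exists. Taking $\epsilon=\epsilon_n$ in (A.1) proves the theorem. ∎

## Appendix B. Proof of Theorem 3.2

It suffices to take $L=2$. Write $R^*$ for the minimax risk and $\lfloor y\rfloor_2$ for the largest integer power of two not exceeding $y$. We show that, for every $\epsilon\in(0,1]$,

$$
R^*\succeq\min(\epsilon^2,D_S(\epsilon)/n)\qquad\text{and}\qquad R^*\succeq\min(\epsilon^2,D_E(\epsilon)/n).\tag{B.1}
$$

The theorem follows at $\epsilon=\epsilon_n$.

We use a standard reduction. Suppose that for every $\kappa$ below a fixed constant there are $f_\omega\in\mathcal F$, indexed by $\omega\in\{0,\dots,s\}^W$, with

$$
\mathcal H^2(\bar f_\omega,\bar f_{\omega'})\succeq\kappa^2\rho^2\,\frac{\operatorname{Ham}(\omega,\omega')}{W},\qquad \int\frac{(\bar f_\omega-\bar f_{\omega'})^2}{\bar f_{\omega'}}\preceq\kappa^2\rho^2 ,\tag{B.2}
$$

where $\operatorname{Ham}$ is Hamming distance. Then

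$$
R^*\succeq\min\big(\rho^2,\ W\log(s+1)/n\big).\tag{B.3}
$$

To see this, note that a Hamming ball of radius $W/4$ contains at most $e^{0.57W}s^{W/4}$ words. A maximal $W/4$-separated set therefore has log-cardinality at least $W\log(s+1)/6$. The Kullback–Leibler divergences between the observation laws are $O(n\kappa^2\rho^2)$. Choose $\kappa^2=c\min(1,W\log(s+1)/(n\rho^2))$ with $c$ small. Fano's inequality, or the two-point bound if the set has two elements, gives (B.3) [19, Theorems 2.2 and 2.5].

### B.1. Spectral lines

Put $b'=\max(b,u)\le1$. We will choose powers of two $2\le N'\le N$ and $m,k,s\ge1$, with $N'=N$ whenever $m>1$, such that

$$
m^2ks\le M,\qquad u\sqrt s\,m^{2+\alpha}\preceq (N')^{-\alpha},\qquad umk^\beta\preceq1,\qquad u\sqrt s\le b' .\tag{B.4}
$$

Divide the lower half of the field into square blocks of side $1/N'$, and divide each block into $m^2$ equal subsquares. Divide the wavelength axis into slots of length $w=1/(m^2ks)$, arranged in $m^2k$ groups of $s$ slots. Within each block, assign $k$ groups to each subsquare, using every group once.

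There are $W=(N')^2m^2k/2$ pairs of a block and a group. Each pair receives a symbol in $\{0,\dots,s\}$. The symbol zero adds nothing. Any other symbol selects a slot of the group and adds a bump of height $A=um^2\sqrt s$ on the product of that slot and the assigned subsquare. The bumps are rescalings of one smooth nonnegative function supported inside the unit cube. Let $g_\omega$ be their sum.

Set $H=1/2$ and $f_1=b'+\kappa g_\omega$, and choose the constant $f_2$ so that the total mass is one.

*Membership in the class.* The bumps have disjoint supports, so the supremum and the spatial Hölder constant of $g_\omega$ are $O(A(N'm)^\alpha)=O(1)$. At a given location, the spectrum $v$ of $g_\omega$ contains at most $k$ bumps. Hence

$$
\omega_{r_0}(v,t)_p^p\preceq kwA^p\min(1,t/w)^{r_0p},\qquad |v|_B\preceq k^{1/p}A\sqrt w=umk^\beta\preceq1 .
$$

For small $\kappa$ we also have $f_1\in[b,2]$ and $f_2\in[1/2,2]$. Thus $f_\omega\in\mathcal F$.

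*Distances.* We have $\bar g_\omega\le A/m^2=u\sqrt s$. This is immediate for $m=1$. For $m>1$, a block is a pixel, and at most one of its subsquares contributes to each slot. At most a fraction $1/s$ of the slots are occupied, so $\|\bar g_\omega\|_2^2\le u^2$.

Each differing symbol produces a product of a block and a slot on which the means of $g_\omega$ and $g_{\omega'}$ differ by $\succeq u\sqrt s$. This set is a union of voxels and has volume $1/(2Ws)$. Jensen's inequality gives

$$
\|\bar g_\omega-\bar g_{\omega'}\|_2^2\succeq u^2\operatorname{Ham}(\omega,\omega')/W .
$$

On the lower half of the field, $\bar f_\omega\asymp b'$. On the upper half, the constants $f_2$ differ by $O(\kappa u)$. Therefore (B.2) holds with $\rho^2=u^2/b'=\epsilon^2$.

*Choice of parameters.* Let $k_0=\min(M,\lfloor u^{-1/\beta}\rfloor_2)$.

1. If $N>u^{-1/\alpha}$, take $N'=\max(2,\lfloor u^{-1/\alpha}\rfloor_2)$, $m=s=1$, and $k=k_0$.

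2. If $N\le u^{-1/\alpha}$ and $\beta\le1/2$, take $N'=N$, $m=1$, $k=k_0$, and
$$
s=\big\lfloor\max\{1,\min(N^{-\alpha}/u,\ b/u,\ Mu^{1/\beta})\}\big\rfloor_2 .
$$

3. If $N\le u^{-1/\alpha}$ and $\beta>1/2$, take $N'=N$ and $s=1$. Start with
$$
m=\big\lfloor(N^{-\alpha}/u)^{1/(2+\alpha)}\big\rfloor_2,\qquad k=\big\lfloor(um)^{-1/\beta}\big\rfloor_2\ge1 .
$$
Then $m^2k\asymp u^{-1/\beta}\Xi$. While $m^2k>M$, halve $k$, or halve $m$ if $k=1$. If any halving occurs, the final value of $m^2k$ is at least $M/4$.

In each case (B.4) holds and $W\log(s+1)\succeq D_S(\epsilon)$. This proves the first bound in (B.1).

### B.2. Resolved and unresolved boundaries

Let $2\le N'\le N$ be a power of two and put $t=\lfloor(N')^{-\gamma}\rfloor_2$, so that $1/N'\le t\le1/2$. Let $K$ be a power of two with $1\le K\le tN$, and require $N'=N$ whenever $K>1$.

Divide the region $1/2\le x_2\le1/2+t$ into $N'$ equal columns and $K$ equal horizontal strips. Start with a zigzag that crosses this region linearly in each column, alternately rising and falling. In each column and strip, it is the diagonal of a rectangle of size $1/(N'K)\times t/K$. Replace each of these $W=N'K$ diagonals by one of two broken lines with the same endpoints. In coordinates relative to its rectangle, the middle vertex is $(1/2,1/4)$ or $(1/2,3/4)$.

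The resulting function $H_\omega$ has oscillation $t$ and Lipschitz constant at most $3tN'/2$. Its Hölder-$\gamma$ constant is therefore at most $3/2$. With $\Omega_\omega$ the region below it, put

$$
f_\omega=1+\kappa\big(1_{\Omega_\omega}-|\Omega_\omega|\big),\qquad \kappa\le1/2 .
$$

These densities take values in $[1/2,3/2]$ and belong to $\mathcal F$.

Let $a_\omega$ be the fraction of each pixel lying in $\Omega_\omega$. The intersection of a column and a strip is a union of pixels and has area $t/W$. Changing its symbol changes the mean of $a_\omega$ there by $1/(4K)$.

Moreover, $|a_\omega-a_{\omega'}|\le1/K$. This is trivial for $K=1$. Otherwise a column is one pixel wide, and each horizontal line meets $\Omega_\omega\triangle\Omega_{\omega'}$ within that column in length at most $1/(NK)$. Hence

$$
\frac{t}{16K^2}\,\frac{\operatorname{Ham}(\omega,\omega')}{W}\le\|a_\omega-a_{\omega'}\|_2^2\le\frac{t}{K^2}.
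$$

The difference is supported on an area at most $1/2$, so subtracting its mean reduces its squared norm by at most half. Thus (B.2) holds with $s=1$ and $\rho^2=t/K^2$.

If $N\ge\epsilon^{-2/\gamma}$, take $N'=\max(2,\lfloor\epsilon^{-2/\gamma}\rfloor_2)$ and $K=1$. Otherwise take $N'=N$ and $K=\lfloor\min(tN,N^{-\gamma/2}/\epsilon)\rfloor_2$. In both cases $\rho^2\succeq\epsilon^2$ and $W\asymp D_E(\epsilon)$. This proves the second bound in (B.1). ∎

## Appendix C. Proof of Theorem 4.1

Constants in this appendix may also depend on $r$. Let $g^*$ be the sum of the minimizers of (4.1). Since $\mathcal H^2(\bar f,\tilde f)\le4\|g^*-\bar f\|_2^2/b$, it suffices to bound the quadratic risk of $g^*$.

### C.1. An oracle inequality

We follow the usual argument for penalized projection estimators [3]. In this subsection the constants depend only on $r$ and $L$.

Fix $\mathcal W_{h,l}$, and let $f_{h,l}$ be the projection of $\bar f$ onto it. By (2.1), all model elements have supremum norm $O(1)$. The projection of $\bar f$ onto the linear span of a model satisfies the coefficient constraints, because $|f|\le L$. That span has dimension at most $\Delta$. Also, $\sum_{S\subset B_l}e^{-w_l(|S|)}\le e$, so the sum of $e^{-\Delta}$ over the models of positive weight is at most $e^{-j-l}$.

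Write $Z(g)=n^{-1}\sum_ig(Y_i)-\int g\bar f$. Fix a reference model with weight $\Delta_0$ and projection $g_0$. For another model, of weight $\Delta$, and for $\xi>0$, put $y=3(\Delta+\Delta_0)+\xi$. On the sum of the two spans use the norm

$$
\|g\|_*=\max\big(\sqrt{n/y}\,\|g\|_2,\ \|g\|_\infty\big).
$$

Its unit ball has a $1/2$-net, in the same norm, with at most $5^{\Delta+\Delta_0}$ points. At each net point, Bernstein's inequality gives $Z(g)\preceq y/n$ except with probability $e^{-y}$. The supremum of a linear functional on the ball is at most twice its maximum on the net. Therefore, outside an event of probability $e^{-\Delta-\Delta_0-\xi}$, every element $g$ of the model satisfies

$$
2Z(g-g_0)\le C'\,\frac yn\,\|g-g_0\|_*\le\tfrac14\|g-g_0\|_2^2+\frac{Cy}{n}.
$$

No exceptional event is needed when both weights are zero. The union of the other events has probability $O(e^{-j-l-\xi})$.

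Take $C_0\ge3C$. Off this union, comparing the minimizer $\hat g$ of (4.1) with $g_0$ gives

$$
\|\hat g-f_{h,l}\|_2^2\preceq\|g_0-f_{h,l}\|_2^2+(\Delta_0+\xi)/n .
$$

Integrating this tail bound in $\xi$ and summing over the orthogonal spaces yields

$$
\mathbb E\|g^*-\bar f\|_2^2\preceq\frac1n+\sum_{h,l}\ \min_{\text{models}}\Big\{\operatorname{dist}^2(f_{h,l},\operatorname{span})+\frac\Delta n\Big\}.\tag{C.1}
$$

### C.2. Approximation

Fix $\epsilon\in(0,1]$. We construct models with total squared error $O(\epsilon^2)$ and total weight $O(\epsilon^{-d}+\epsilon^{-2/\gamma})$. For a given $h$, the same partition is used at every spectral level that is needed, and the zero model is used at the others.

First we convert codelengths into weights. Let $S$ be the support of a vector $z$ from Lemma A.3(b) or (c), without deletion and with $U\preceq1$. Put $c_l=|B_l|\min(1,k2^{-l})^2$. Then $\sum_lc_l\preceq k$ and

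$$
w_l(y)\le2y+c_l+2y\log_+(2^l/k).
$$

It follows that $\sum_lw_l(|S\cap B_l|)\preceq\ell_k(z)$. Each $w_l$ is increasing and subadditive, so the cost of a union of supports is at most the sum of their costs. Only levels $l\preceq\log(e/\eta)$ occur. The remaining terms in the weights therefore total $O((j+|\mathcal P|)\log^2(e/\eta))$, which the bounds below absorb.

For $Q\in\mathcal D_j$, the spectral coefficients of $|Q|^{-1}\int_Qhf\,dx$ are

$$
a_{Q,1}\theta_1(x_Q)+a_{Q,2}\theta_2(x_Q)+\theta'_Q,\qquad a_{Q,i}=\frac1{|Q|}\int_{Q\cap\Omega_i}h .
$$

Call the first two terms the *principal part*. Its $\ell_p$ quasi-norm is $O(1)$. For $h\ne1$ we have $a_{Q,2}=-a_{Q,1}$, and the principal part vanishes except on the $O(2^{j(2-\gamma)})$ squares meeting the graph. Let $J$ be the smallest integer with $2^J\ge\epsilon^{-1/\alpha}$.

*Levels $j\le J$.* Use the partition $\mathcal D_j$ and the accuracy $\eta_j=\epsilon/(1+J-j)^2$. Apply Lemma A.3 separately to the residual and to the principal part, and unite the supports. Since $\zeta<1$, a residual costs $O(\eta_j^{-1/\beta}U_j/\eta_j)$ for every $p$. A nonzero principal part costs $O(\eta_j^{-1/\beta}\log(e/\eta_j))$. The total squared error is $O(\epsilon^2)$, and the total weight is at most a multiple of

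$$
\sum_{j\le J}\eta_j^{-1/\beta}\Big(4^jU_j/\eta_j+2^{j(2-\gamma)}\log(e/\eta_j)\Big)\preceq4^J\epsilon^{-1/\beta}\preceq\epsilon^{-d}.
$$

*Levels $j>J$.* Hölder continuity and Bessel's inequality give $\|\theta'_Q\|_2\preceq2^{-j\alpha}$. Discarding all residuals therefore costs $O(\epsilon^2)$. Put $t=2^{-\gamma j}$. The principal parts at level $j$ have squared norm $O(t)$, so those with $t\le\epsilon^2$ can also be discarded.

For the other levels, put $\eta=(\epsilon^2/t)^{(1+\sigma)/2}$ with a small constant $\sigma>0$, and apply Lemma A.4(a) with $I=j$. Along each column meeting the graph, $a_{Q,1}$ is a signed average of four bounded monotone sequences, namely the fractions of the four quadrants of $Q$ that lie in $\Omega_1$. Apply Lemma A.4(b) to each sequence with $K=1/\eta$. Split further until each piece is a single square or has height at most $\eta^{1/\alpha}$.

All these splits are in the same direction, so their numbers add. Since $\alpha\le1$, each column has $O(\eta^{-1/\alpha})$ pieces. On each piece, replace the principal part by its value at one square, and apply Lemma A.3(b) to that value. The squared error at this level is $O(t\eta^2)=O(\epsilon^2(\epsilon^2/t)^\sigma)$, which sums to $O(\epsilon^2)$.

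Choose $\chi\ne1/\gamma$ with $(1/\alpha+1/\beta)/2<\chi<d/2$. For sufficiently small $\sigma$, the weight at this level is at most a multiple of

$$
2^j\eta^{-1/\alpha-1/\beta}\log(e/\eta)\preceq t^{-1/\gamma}(t/\epsilon^2)^\chi .
$$

These bounds form a geometric series over $\epsilon^2<t\le1$, whose sum is $O(\epsilon^{-2/\gamma}+\epsilon^{-d})$.

Finally, take $\epsilon^2=\max(n^{-2/(2+d)},n^{-\gamma/(\gamma+1)})$. Then $\epsilon^{-d}+\epsilon^{-2/\gamma}\le2n\epsilon^2$, and (C.1) completes the proof. ∎
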